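# Speed of Consensus in Prediction Markets: A Worst-Case Analysis of Trading Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Gao, Wu and Wang showed that smooth, strictly risk-averse traders who repeatedly trade with an automated market maker approach a Pareto optimal allocation, in any order in which each of them returns infinitely often. Their theorem gives no rate. We first remove its smoothness and strictness assumptions on the traders: for convex preferences, the price converges and every accumulation point is Pareto optimal. We then determine the exact worst-case rate for concave utilities, wealth effects included, when the market maker has bounded price impact. Call a round complete once each of the $J$ traders has traded. After $k$ rounds, whatever their lengths, the unrealized gains from trade are $O(k^{-1/\alpha_J})$ and the price is within $O(k^{-1/(2\alpha_J)})$ of its limit, where $\alpha_2=1$ and $\alpha_{J+1}=2^{J-1}/(1+\alpha_J)$. We construct markets that attain both bounds for every $J$. Thus the rate $1/k$ holds for all trading sequences exactly when there are at most three traders, and $\alpha_J$ grows like $2^{J/2}$. For exponential and CRRA traders, convergence is geometric along every sequence.

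**Keywords:** prediction markets, automated market makers, Pareto optimality, convergence rates

## 1 Introduction

The price in a prediction market can be read as a collective forecast only after it has settled. When the market is run by an automated market maker, traders never meet one another. Each responds to the price left by the previous one, and the designer does not control the order in which they arrive. A few traders may interact many times before another returns.

The main theorem of Yu, Gao, Wu and Wang [21, Section 3] covers this situation. If the traders' utilities are differentiable and strictly concave, except possibly in the direction of cash, and each trader returns infinitely often, then wealth converges to a Pareto optimal allocation. Two questions remain.

1. Which properties of the traders does consensus require?
2. How long does consensus take when nothing more is known about the trading sequence?

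First, we show that the traders need neither smoothness nor strict risk aversion (Theorem 1). The result covers risk-neutral traders with budgets, traders with several priors, and traders who use average value at risk, with any number of outcomes.

Second, we bound the speed of convergence uniformly over trading sequences (Theorem 2). Time must be counted in rounds, since a trader can be delayed for arbitrarily many trades. The unrealized gains from trade fall below $\varepsilon$ within $O(\varepsilon^{-\alpha_J})$ rounds, where the exponent depends only on the number $J$ of traders:

| $J$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\alpha_J$ | $1$ | $1$ | $2$ | $8/3$ | $48/11$ | $352/59$ |

Third, we prove that this exponent is exact for every $J$, as is the dependence of the bound on liquidity and position size when liquidity is large (Theorem 3). The slow markets have smooth, strictly risk-averse traders without wealth effects. Bounded round lengths restore the rate $1/k$, and strongly concave utilities give a geometric rate (Proposition 3).

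Section 2 describes the model. Section 3 gives the general convergence theorem, and Section 4 gives the rate and the matching lower bound. Section 5 treats the two faster cases, and Section 6 concludes. The proofs are in the Appendix.

### 1.1 Related Research

Sethi and Vaughan [19] prove price convergence in binary markets with risk-averse traders whose waiting times are bounded. Carvalho [4] treats risk-neutral traders with budgets under the binary logarithmic market scoring rule (LMSR). The closest work is [21], whose model we adopt. Huang, Wang and Wang [12] recently proved convergence of alternating best responses for two agents and two assets in a constant-function market.

Rates are known for random arrivals without wealth effects. Frongillo and Reid [9] obtain an expected $O(1/t)$ rate for traders who minimize risk measures. Dudík, Lahaie, Rogers and Vaughan [7] obtain local geometric rates for exponential utility. In those models, trading is block coordinate descent on a fixed potential. For that method, $O(1/k)$ bounds are known under cyclic and essentially cyclic orders [2, 11], and Kiwiel [14] proves convergence of dual coordinate ascent under an unrestricted order. We know of no earlier rate for these markets that is uniform in the lengths of the rounds.

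In exchange economies, Feldman [8] and Deride, Jofré and Rockafellar [6] study bilateral trade. Pennanen [17, 18] proves convergence results for repeated double auctions with nonsmooth concave utilities. There all agents trade at once, so the order plays no role. Our measure of inefficiency is the analogue of his total consumer surplus, which goes back to Allais and to Luenberger [15].

Several of our tools have precedents. Bounding displacement by energy loss, and cutting a sequence into complete blocks to induct on the number of participants, are familiar from products of projections [10, 13]. The proof of Theorem 1 uses Mangasarian's observation [16] that the gradient is constant on the solution set of a smooth convex program. Our lower bound prescribes a trajectory and then interpolates the functions, in the manner of [1, 5, 20]. Coordinate descent that wanders near a level set appears in the examples of Bolte and Pauwels [3].

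**Notations.** The all-one vector is $e$, the $i$-th unit vector is $e_i$, and $\Theta_I$ is the probability simplex. We write $x'<x$ if $x'\le x$ and $x'\ne x$. A function is *strictly increasing* if it preserves this strict order. It is *strictly concave modulo cash* if it is concave, and strictly so on every segment not parallel to $e$. The Kullback–Leibler divergence is $\mathrm{KL}$.

## 2 Market Model and Trading Rounds

There are $I\ge2$ outcomes and $J\ge2$ traders. A position is a vector in $\mathbb R^I$ listing wealth in each outcome. Trader $j$ starts at $x_{j,0}=w_je$, with $w_j>0$, and has a utility $V_j$ on a set $X_j$ of permitted positions. A no-bankruptcy rule is expressed by $X_j\subseteq\mathbb R^I_+$.

The market maker has utility $U$, starts at $y_0=W_0e$, and accepts any position $y$ with $U(y)\ge U_0:=U(W_0e)$. With $w^{\rm all}=W_0+\sum_jw_j$, a *state* is a tuple $(x_1,\dots,x_J,y)$ satisfying $y+\sum_jx_j=w^{\rm all}e$.

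At time $t=1,2,\dots$, trader $j=j_t$ moves to any solution $x_{j,t}$ of

$$\max\{V_j(\xi):\ \xi\in X_j,\ U(y_{t-1}+x_{j,t-1}-\xi)\ge U_0\}.\tag{1}$$

The market maker takes the other side, and all other positions stay fixed. As in [21], $\Phi$ is the set of sequences $(j_t)$ in which every trader appears infinitely often. Set $T_0=0$, and let $T_k$ be the first time by which every trader has traded after $T_{k-1}$. The trades at times $T_{k-1}+1,\dots,T_k$ form the $k$-th *round*.

**Assumption 1.** The domain of $U$ is convex and closed under adding $ce$ for $c\ge0$. The function $U$ is continuous, concave and strictly increasing, has closed upper level sets, and is differentiable in the interior of its domain.

At an interior point the price is $p(y)=\nabla U(y)/(e^\top\nabla U(y))$. It is continuous in $y$ and has positive entries. We write $p_t=p(y_t)$.

**Assumption 2.** For each trader $j$:

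- (i) $X_j$ is convex, contains $w_je$, and is closed under adding $ce$ for $c\ge0$;
- (ii) $V_j$ is continuous, its upper level sets are convex and closed in $\mathbb R^I$, and $V_j(x+ce)>V_j(x)$ for $c>0$;
- (iii) if $V_j(x)\ge V_j(w_je)$, then $X_j$ contains some $x'<x$.

Call $X_j$ *standard* if it is the intersection of an open set with $\{x\ge\underline x_j\}$, for some $\underline x_j\in[-\infty,0]^I$. Condition (iii) holds if $X_j=\mathbb R^I_+$. It also holds if $X_j$ is standard and $V_j$ is strictly increasing.

Let $\mathcal A$ be the closed convex set of states with $U(y)\ge U_0$ and $V_j(x_j)\ge V_j(w_je)$ for all $j$. Let $\mathcal R\subseteq\mathcal A$ be the closure of the set of states reachable by finitely many steps of (1).

**Assumption 3.** The set $\mathcal A$ is bounded, and $y$ is interior to the domain of $U$ at every state of $\mathcal R$.

Problem (1) then always has a solution. Moreover $U(y)=U_0$ on $\mathcal R$, because a trader would take any slack as cash.

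**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, and that the recession cone of each set $\{V_j\ge V_j(w_je)\}$ lies in $\mathbb R^I_+$, as it does when bankruptcy is prohibited. Then Assumption 3 holds in each of the following cases.*

- *(i) The domain of $U$ is $\mathbb R^I$.*
- *(ii) The domain of $U$ is $\{y\ge L\}$, where $L_i<W_0$ and $\partial U/\partial y_i\to\infty$ as $y_i\to L_i$ for every $i$. Each $X_j$ is standard, and each $V_j$ is concave and strictly increasing.*

These are the two cases in the main theorem of [21]. Its proof treats upper level sets as closed, and the no-bankruptcy inequalities as the only constraints that can bind a trader. We read its hypotheses in the same way, so they imply Assumptions 1–3.

## 3 Convergence for General Convex Preferences

A state with $U(y)\ge U_0$ is *Pareto optimal* if no other such state makes every trader at least as well off and some trader better off.

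**Theorem 1.** *Under Assumptions 1–3, the following hold for every sequence in $\Phi$ and every choice of solutions in (1).*

- *(i) The price $p_t$ converges to a limit $p^*$, and each utility $V_j(x_{j,t})$ converges.*
- *(ii) Every accumulation point of the states is Pareto optimal. At such a point, each $x_j$ maximizes $V_j$ on $\{\xi\in X_j:p^{*\top}\xi\le p^{*\top}x_j\}$.*
- *(iii) If $V_j$ is strictly concave modulo cash, then $x_{j,t}$ converges.*

Applying (iii) to all traders recovers the theorem of [21] without differentiability of the $V_j$. The argument in [21] finds a profitable trade along a convergent subsequence of times, but the trader who could make it need not be called at those times. Step 2 of our proof handles the wait until that trader arrives.

**Remark 1.** Differentiability of $U$ cannot be dropped. Let $U(y)=\min\{y_1+2y_2,\,2y_1+y_2\}$, and take two exponential-utility traders who give outcome 1 probabilities $0.4$ and $0.6$. Both beliefs lie inside the spread $[1/3,2/3]$, so nobody ever trades. Yet a small bet between the two traders would benefit both.

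## 4 Rate of Convergence for Arbitrary Trading Sequences

### 4.1 Market Parameters

We measure inefficiency by the largest sure amount that could be withdrawn from the market without hurting anyone:

$$G_t=\sup\Big\{c\ge0:\ \exists\,x_j'\in X_j\text{ with }V_j(x'_j)\ge V_j(x_{j,t})\ \forall j,\ \ U\Big((w^{\rm all}-c)e-\sum_jx_j'\Big)\ge U_0\Big\}.$$

This *Pareto gap* is nonincreasing in $t$.

From now on the $V_j$ are concave. Our bounds involve three parameters.

- The *position size* $R>0$ bounds $\|x_j-x_j'\|_\infty$ for all $j$ and all pairs of states in $\mathcal A$.
- The *liquidity* $b>0$ satisfies, for all pairs of states in $\mathcal R$,
$$p(y)^\top(y'-y)\ge\tfrac b2\|p(y')-p(y)\|_1^2.\tag{2}$$
- The *wealth effect* $\kappa\ge1$ is a number with the following property. After each $V_j$ is multiplied by a fixed positive constant, every trade has a multiplier $\lambda_t\in[1,\kappa]$ such that, for $j=j_t$,
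$$V_j(\xi)\le V_j(x_{j,t})+\lambda_t\,p_t^\top(\xi-x_{j,t})\qquad\text{for all }\xi\in X_j.\tag{3}$$

For the LMSR, $U(y)=-\sum_ie^{-y_i/b}$, the left side of (2) equals $b\,\mathrm{KL}(p(y)\|p(y'))$. So (2) is Pinsker's inequality, and $b$ is the usual liquidity parameter. If bankruptcy is prohibited, one may then take $R=\sum_jw_j+b\ln I$.

Call a trader *cash-invariant* if $X_j+\mathbb Re=X_j$ and $V_j(x+ce)=V_j(x)+c$.

**Proposition 2.** *Under Assumptions 1–3 with concave $V_j$, a finite $\kappa$ exists. If all traders are cash-invariant, one may take $\kappa=1$. If $\nabla U$ is locally Lipschitz in the interior of its domain, a positive $b$ exists. These constants do not depend on the trading sequence.*

### 4.2 Upper Bound

Define

$$\beta_0=2,\qquad\beta_m=1+\frac{2^m}{\beta_{m-1}},\qquad\alpha_J=\beta_{J-2}-1.$$

The sequence $(\beta_m)$ begins $2,\,2,\,3,\,11/3,\,59/11$. Lemma A.2 shows that $2^{\lfloor J/2\rfloor-1}\le\alpha_J<2^{\lfloor J/2\rfloor}$.

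**Theorem 2.** *There is a constant $C_J$, depending only on $J$, with the following property. Consider any market satisfying Assumptions 1–3, with concave $V_j$ and parameters $R,b,\kappa$. For every sequence in $\Phi$, every $k\ge1$ and every $t\ge T_k$,*

$$G_t\le C_J\frac{R^2}{b}\Big(\frac\kappa k\Big)^{1/\alpha_J},\qquad\|p_t-p^*\|_1\le C_J\frac Rb\Big(\frac\kappa k\Big)^{1/(2\alpha_J)}.$$

The difficulty is that many tiny trades can move the price a long way while creating almost no welfare. The main estimate (Lemma A.4) shows that $m$ traders who gain $\delta$ in total can move the price by at most $O(\delta^{1/\beta_m})$, however often they trade.

The index $J-2$ has a simple explanation. At the end of a round, consider the trader whose last trade is oldest. Only $J-2$ traders act between that trade and the closing trade. They determine how far apart the traders' marginal valuations can be.

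### 4.3 Optimality of the Exponent

**Theorem 3.** *Let $J\ge2$.*

*(i) There is a constant $c_J>0$ with the following property. For all $k\ge1$ and $b\ge R>0$, there are a market satisfying Assumptions 1–3 with parameters $R$, $b$ and $\kappa=1$, and a sequence in $\Phi$, such that*

$$G_{T_k}\ge c_J\frac{R^2}b\,k^{-1/\alpha_J},\qquad\|p_{T_k}-p^*\|_1\ge c_J\frac Rb\,k^{-1/(2\alpha_J)}.$$

*In this market $U$ is defined on $\mathbb R^I$. Each $V_j$ is continuously differentiable, strictly increasing and strictly concave modulo cash, so problem (1) has a unique solution.*

*(ii) For every $\zeta>0$, the same holds with a number of outcomes that depends only on $J$ and $\zeta$, if $c_J$ is replaced by $c_{J,\zeta}\,k^{-\zeta}$ for some $c_{J,\zeta}>0$.*

Hence the worst-case number of rounds needed to reach a Pareto gap $\varepsilon$ is $\Theta(\varepsilon^{-\alpha_J})$. In part (i) the number of outcomes grows with $k$. Part (ii) shows that a fixed number of outcomes already comes arbitrarily close to the exponent.

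In the construction, every trade replaces the trader's current bet by a new one at a tiny profit. The market maker's price for a bet rises while its holder is away, and falls again just before the holder returns. The arrival order is self-similar, which makes these prices consistent with a single concave utility $U$.

## 5 Short Rounds and Strongly Concave Utilities

Slow convergence needs both long rounds and traders whose utilities are nearly flat in some directions.

**Proposition 3.** *Consider a market as in Theorem 2.*

- *(i) If every round has at most $\Lambda$ trades, the bounds of Theorem 2 hold with $\alpha_J$ replaced by $1$ and $\kappa$ replaced by $\kappa\Lambda$.*
- *(ii) Suppose each $V_j$ is strongly concave on the set of positions that trader $j$ holds in $\mathcal A$. Then there are $C<\infty$ and $q<1$, depending on the market but not on the sequence, such that $G_t+\|p_t-p^*\|_1\le Cq^k$ for all $t\ge T_k$.*

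Part (ii) applies to the exponential and constant relative risk aversion (CRRA) markets of [21] when beliefs have full support.

## 6 Conclusion

A smooth market maker brings traders with convex preferences and bounded positions to a consensus, in any order in which they all keep returning. For concave utilities and positive liquidity, the worst-case speed is governed by $\alpha_J$.

Some questions remain open. The markets in Theorem 3 depend on $k$, as is usual for complexity lower bounds, and their market maker is built for the purpose. We do not know whether the LMSR itself admits a better exponent. We have also not shown that the dependence on $\kappa$ in Theorem 2 is optimal.

## Appendix A: Proofs of Convergence and of the Upper Bounds

### A.1 Proof of Proposition 1

Boundedness follows as in [21]. A recession direction of $\mathcal A$ has trader components $d_j\ge0$. Then $U(W_0e-\sum_jd_j)\ge U_0$ forces every $d_j$ to vanish. This settles case (i).

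In case (ii), suppose reachable states $\omega^n$ converge to a state with $y_i=L_i$. Let $S$ be the set of traders with $(x_j)_i=(\underline x_j)_i$ at this limit. Consider

$$y_i-L_i+\sum_{j\in S}(x_j-\underline x_j)_i.$$

This is a sum of nonnegative terms. It is positive initially, tends to $0$ along $\omega^n$, and is unchanged by trades of members of $S$.

For large $n$, the history of $\omega^n$ therefore contains a trade by someone outside $S$. Let $\hat\omega^n$ be the state just after the last such trade. Along a subsequence, that trade is made by a fixed trader $j$, and $\hat\omega^n$ converges to a state with $\hat y_i=L_i$ and $(\hat x_j)_i>(\underline x_j)_i$. Since $U(\hat y)\ge U_0$, some $i'$ has $\hat y_{i'}>L_{i'}$.

Consider the trade $z=\varepsilon(Ke_{i'}-e_i)$. By concavity,

$$V_j(\hat x_j+z)\ge\tfrac12V_j(\hat x_j-2\varepsilon e_i)+\tfrac12V_j(\hat x_j+2K\varepsilon e_{i'}),$$

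$$U(\hat y-z)\ge\tfrac12U(\hat y-2K\varepsilon e_{i'})+\tfrac12U(\hat y+2\varepsilon e_i).$$

In both lines the decrease has a finite one-sided slope. The increase has a positive slope in the first line and an infinite slope in the second. Taking $K$ large and then $\varepsilon$ small makes both parties strictly better off.

By continuity, the same trade is feasible and profitable at $\hat\omega^n$ for large $n$. This is impossible, because $j$ has just solved (1). ∎

### A.2 Proof of Theorem 1

Say that trader $j$ is *settled* at a state of $\mathcal R$, with price $p=p(y)$, if $V_j(\xi)\ge V_j(x_j)$ implies $p^\top\xi\ge p^\top x_j$.

**Lemma A.1.** *(a) If $j$ is not settled, there is $\hat x\in X_j$ with $V_j(\hat x)>V_j(x_j)$ such that $U>U_0$ on a neighborhood of $y+x_j-\hat x$. In particular, a trader who has just traded is settled.*

*(b) If $j$ is settled and $V_j(\xi)>V_j(x_j)$, then $p^\top\xi>p^\top x_j$.*

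*Proof.* (a) Take $\xi$ with $V_j(\xi)\ge V_j(x_j)$ and $p^\top(\xi-x_j)=-2c<0$. Put $\hat x=(1-\varepsilon)x_j+\varepsilon\xi+\varepsilon ce$. Assumption 2 gives $V_j(\hat x)>V_j(x_j)$. Since $p^\top(x_j-\hat x)=\varepsilon c$, differentiability of $U$ gives the claim for small $\varepsilon>0$.

(b) Suppose $p^\top\xi\le p^\top x_j$. Move $\xi$ slightly toward a point $x'<x_j$ of $X_j$. The new point is still better than $x_j$, and it is strictly cheaper because $p$ has positive entries. This contradicts the assumption that $j$ is settled. ∎

We also use the following fact about two states of $\mathcal R$:

$$p(y)^\top(y'-y)\le0\quad\Longrightarrow\quad p(y')=p(y).\tag{4}$$

Indeed, for every $u$ in the domain, $U(u)\le U_0+\nabla U(y)^\top(u-y)\le U(y')+\nabla U(y)^\top(u-y')$. So $\nabla U(y)$ is a supergradient at $y'$, and it equals $\nabla U(y')$.

Write $\omega_t$ for the state at time $t$. Each $V_j(x_{j,t})$ is nondecreasing and bounded. Call its limit $v_j$. Every accumulation point satisfies $V_j(x_j)=v_j$ for all $j$.

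*Step 1. If $\omega_{t_n-1}\to\omega$, where $t_n\to\infty$ and $j_{t_n}=j$, then $j$ is settled at $\omega$.*

Otherwise the position $\hat x$ of Lemma A.1(a) is feasible in (1) at time $t_n$ for large $n$. This gives $V_j(x_{j,t_n})>v_j$, which is impossible.

*Step 2. Every trader is settled at every accumulation point.*

Let $\omega_{t_n}\to\omega=(x,y)$, and suppose the set $S$ of traders settled at $\omega$ omits someone. Let $s_n$ be the first time after $t_n$ at which a trader outside $S$ is called. Along a subsequence this is a fixed trader $j$, and $\omega_{s_n-1}\to\omega'=(x',y')$.

For $l\notin S$ we have $x'_l=x_l$. For $l\in S$ we have $V_l(x_l')=V_l(x_l)$, so $p(y)^\top(x'_l-x_l)\ge0$. Summing gives $p(y)^\top(y'-y)\le0$, and (4) gives $p(y')=p(y)$.

Trader $j$ thus has the same position and faces the same price at $\omega$ and $\omega'$. By Step 1, $j$ is settled at $\omega'$, and hence at $\omega$. This contradicts $j\notin S$.

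*Step 3. Conclusion.*

For any two accumulation points, Step 2 gives $p(y)^\top(x_j'-x_j)\ge0$ for all $j$. By (4) their prices agree. Since $\mathcal R$ is compact, this proves (i).

Lemma A.1(b) gives the budget optimality in (ii). A state that dominates an accumulation point would therefore satisfy $p^{*\top}y'<p^{*\top}y$, and so $U(y')<U_0$ by concavity. This proves (ii).

Finally, two accumulation points $x_j,x_j'$ of trader $j$'s positions have equal utility and equal cost at $p^*$. If they differ, their difference is not parallel to $e$. Under the hypothesis of (iii), their midpoint is then strictly better at the same cost, contradicting (ii). ∎

### A.3 Proof of Proposition 2

By Lemma A.1, the position $x_{j,t}$ of trader $j=j_t$ maximizes $V_j$ subject to $p_t^\top\xi\le p_t^\top x_{j,t}$. Assumption 2(iii) gives Slater's condition, so a multiplier $\lambda_t\ge0$ satisfying (3) exists.

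Taking $\xi=x_{j,t}+e$ gives $\lambda_t\ge V_j(x_{j,t}+e)-V_j(x_{j,t})$. This difference has a positive minimum on the compact set $\mathcal R$.

For an upper bound, fix a state of $\mathcal R$ and a point $x'<x_j$ in $X_j$. For trades that end in a small neighborhood of this state, (3) gives

$$\lambda_t\le\frac{V_j(x_{j,t})-V_j(x')}{p_t^\top(x_{j,t}-x')},$$

with the denominator bounded away from zero. Finitely many such neighborhoods cover $\mathcal R$. Rescaling the utilities now gives a finite $\kappa$. For a cash-invariant trader, taking $\xi=x_{j,t}\pm e$ shows that $\lambda_t=1$.

For the liquidity, choose $r>0$ so that the closed Euclidean $r$-neighborhood of the market maker's positions in $\mathcal R$ is interior to the domain. Choose a Lipschitz constant $K$ for $\nabla U$ on this compact set, so large that $\|\nabla U(y)-\nabla U(y')\|_2\le Kr$ throughout it.

Fix two states of $\mathcal R$. The function $\phi(u)=U(y)+\nabla U(y)^\top(u-y)-U(u)$ is nonnegative. A gradient step of size $1/K$ from $y'$ stays in the neighborhood and lowers $\phi$ by at least $\|\nabla\phi(y')\|_2^2/(2K)$. Hence

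$$\nabla U(y)^\top(y'-y)=\phi(y')\ge\frac1{2K}\|\nabla U(y)-\nabla U(y')\|_2^2.$$

On $\mathcal R$, the sum $e^\top\nabla U$ lies between two positive constants. Normalizing the gradients therefore gives (2) for some $b>0$. ∎

### A.4 Proof of Theorem 2

**Lemma A.2.** *For $m\ge1$ we have $1\le\beta_m/\beta_{m-1}\le2-1/\beta_{m-1}$. For $m\ge2$ we have $2\beta_{m-2}-1\le\beta_m\le2\beta_{m-2}$. If $m\ge2$, $0<\delta\le1$ and $\eta=\delta^{2\beta_{m-2}/\beta_m}$, then*

$$\delta^2\le\eta\le\delta,\qquad\eta^{1/\beta_{m-2}}=\delta^{2/\beta_m},\qquad\frac\delta\eta\,\eta^{1/\beta_{m-1}}=\delta^{1/\beta_m}.\tag{5}$$

*Proof.* For $m\ge2$, the definition gives $2^m=2\beta_{m-2}(\beta_{m-1}-1)$. Hence

$$\beta_m=1+2\beta_{m-2}\Big(1-\frac1{\beta_{m-1}}\Big).\tag{6}$$

With $r_m=\beta_m/\beta_{m-1}$, this reads

$$r_m=\frac1{\beta_{m-1}}+\Big(1-\frac1{\beta_{m-1}}\Big)\frac2{r_{m-1}}.$$

Since $r_1=1$, induction gives the first claim. The second follows by writing (6) as $\beta_m=1+2\beta_{m-2}-2/r_{m-1}$. These inequalities and (6) give (5). ∎

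Throughout this subsection, $C$ denotes a constant that depends only on $J$ and may change from line to line. The *window* $[u,v]$ consists of the states at times $u,\dots,v$ and the trades at times $u+1,\dots,v$. Define

$$d(s,t)=\frac bR\|p_s-p_t\|_1,\qquad\operatorname{osc}[u,v]=\max_{s,t\in[u,v]}d(s,t),$$

and define the *gain* of the window by

$$\delta[u,v]=\frac b{R^2}\sum_j\big(V_j(x_{j,v})-V_j(x_{j,u})\big).$$

Adding (2) to its mirror image gives $b\|p_s-p_t\|_1^2\le\|p_s-p_t\|_1JR$. Hence $d\le J$.

Let $S$ be a set of at least two traders. An *$S$-round* is a window $[u,v]$ in which exactly the members of $S$ trade, and in which $j_v$ trades only once. Let $\tau_j$ be the time of the last trade of $j$ in it. The *dispersion* of the $S$-round is $\rho=\max_{j\in S}d(\tau_j,v)$.

If a state $(x',y')\in\mathcal A$ agrees with $\omega_v$ for all traders outside $S$, then conservation of wealth gives

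$$p_v^\top(y'-y_v)+\sum_{j\in S}p_{\tau_j}^\top(x_j'-x_{j,v})=\sum_{j\in S}(p_{\tau_j}-p_v)^\top(x_j'-x_{j,v})\le\frac{JR^2}b\rho.\tag{7}$$

**Lemma A.3.** *(a) Every trade satisfies $d(t-1,t)^2\le2\delta[t-1,t]$.*

*(b) An $S$-round with gain $\delta$ contains a window $W'$ with at most $|S|-2$ traders such that $\rho\le\operatorname{osc}W'+\sqrt{2\delta}$.*

*(c) Suppose only members of $S$ trade in a window $W$, and $W$ contains an $S$-round of dispersion $\rho$. Then $(\operatorname{osc}W)^2\le8(J\rho+\delta(W))$.*

*Proof.* (a) By (3), the trader's utility rises by at least

$$\lambda_tp_t^\top(x_{j,t}-x_{j,t-1})=\lambda_tp_t^\top(y_{t-1}-y_t).$$

Apply (2) and $\lambda_t\ge1$.

(b) Let $u'=\min_j\tau_j$ and $W'=[u',v-1]$. The distinct traders $j_{u'}$ and $j_v$ do not trade in $W'$. Every $\tau_j$ other than $v$ lies in $W'$, and (a) bounds the final step.

(c) Let the $S$-round end at $v$, and apply (7) to the state at any time $s\in W$. By (3) and $\lambda_{\tau_j}\ge1$, the quantity $-p_{\tau_j}^\top(x_{j,s}-x_{j,v})$ is at most the increase of $V_j$ over $W$. With (2), this gives $d(s,v)^2\le2J\rho+2\delta(W)$. The triangle inequality finishes the proof. ∎

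**Lemma A.4.** *If at most $m\le J$ traders trade in a window $W$ with gain $\delta$, then $\operatorname{osc}W\le C\delta^{1/\beta_m}$.*

*Proof.* By Lemma A.3(a) and $d\le J$, we may assume $0<\delta\le1$. We use induction on $m$.

The case $m=0$ is trivial. If $m=1$, every trade after the first solves the same problem again and has zero gain. Lemma A.3(a) then gives $\operatorname{osc}W\le\sqrt{2\delta}$.

Let $m\ge2$. Since $(\beta_m)$ is nondecreasing, we may assume that the set $S$ of active traders has exactly $m$ members. Cut $W$ from left to right into $N\ge1$ consecutive $S$-rounds and a remainder with fewer than $m$ traders.

Each $S$-round has only $m-1$ traders before its last trade. By induction and Lemma A.3(a), a piece with gain $\delta_i$ has oscillation at most $C\delta_i^{1/\beta_{m-1}}$. Summing over the pieces and using concavity gives

$$\operatorname{osc}W\le CN^{1-1/\beta_{m-1}}\delta^{1/\beta_{m-1}}.\tag{8}$$

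On the other hand, some $S$-round has gain at most $\delta/N$. By Lemma A.3(b) and induction, its dispersion is at most $C(\delta/N)^{1/\beta_{m-2}}$. Lemma A.3(c) then gives

$$(\operatorname{osc}W)^2\le C(\delta/N)^{1/\beta_{m-2}}+C\delta.\tag{9}$$

Take $\eta$ as in Lemma A.2. If $N\le\delta/\eta$, use (8). Otherwise use (9). In both cases (5) gives $\operatorname{osc}W\le C\delta^{1/\beta_m}$. ∎

We now prove the theorem. The $l$-th round is an $S$-round with $S=\{1,\dots,J\}$. Let $\delta_l$ be its gain and $\rho_l$ its dispersion. Lemmas A.3(b) and A.4, together with $\rho_l\le J$, give

$$\rho_l^{1+\alpha_J}\le C\delta_l.\tag{10}$$

Apply (7) at $v=T_l$ to a state in which every trader is at least as well off as at time $T_l$. All terms on the left side are then nonnegative. We draw three consequences.

If an amount $c$ can be withdrawn, then $U(y'-ce)\ge U_0$, so $c\le p_v^\top(y'-y_v)$. Hence

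$$G_{T_l}\le JR^2\rho_l/b.\tag{11}$$

For the state at a later time $s$, inequality (2) gives

$$d(s,T_l)^2\le2J\rho_l.\tag{12}$$

For the same state, (3) bounds the utility increase of trader $j$ by $\kappa\,p_{\tau_j}^\top(x_{j,s}-x_{j,v})$. Letting $s\to\infty$ gives

$$\sum_{n>l}\delta_n\le\kappa J\rho_l.\tag{13}$$

By (10) and (13), $\sum_{n>l}\rho_n^{1+\alpha_J}\le C\kappa\rho_l$. Fix $h>0$, and apply this inequality at the first $l$ with $\rho_l\in(h,2h]$. It shows that at most $1+C\kappa h^{-\alpha_J}$ rounds have dispersion in that interval. There are none unless $h<J$, so the term $1$ can be absorbed into the constant.

Summing over $h,2h,4h,\dots$ shows that at most $C\kappa h^{-\alpha_J}$ rounds have dispersion above $h$. Therefore some $l\le k$ satisfies

$$\rho_l\le C(\kappa/k)^{1/\alpha_J}.$$

The bound on $G_t$ follows from (11) and monotonicity. By (12), both $p_t$ and $p^*$ lie within $(R/b)\sqrt{2J\rho_l}$ of $p_{T_l}$, which gives the bound on the price. ∎

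### A.5 Proof of Proposition 3

(i) Lemma A.3(a) and the Cauchy–Schwarz inequality give $\rho_l^2\le2\Lambda\delta_l$. Use this in place of (10).

(ii) Here the constants may depend on the market. By (3), $x_{j,t}$ maximizes the strongly concave function $V_j(\xi)-\lambda_tp_t^\top\xi$ over the convex set of positions that $j=j_t$ holds in $\mathcal A$. Since $\lambda_t\le\kappa$, there is a fixed $\mu>0$ such that, on this set,

$$V_j(\xi)-V_j(x_{j,t})\le\lambda_t\big[p_t^\top(\xi-x_{j,t})-\mu\|\xi-x_{j,t}\|_\infty^2\big].$$

Subtract $\mu\sum_{j\in S}\|x'_j-x_{j,v}\|_\infty^2$ from both sides of the identity in (7). Its right side is then at most $\sum_{j\in S}\|p_{\tau_j}-p_v\|_1^2/(4\mu)\le C\rho^2$. The proofs of Lemma A.3(c) and of (13) now give

$$(\operatorname{osc}W)^2\le C(\rho^2+\delta(W)),\qquad E_l:=\sum_{n>l}\delta_n\le C\rho_l^2.$$

The first inequality, Lemma A.3(b), and induction on the number of traders give $(\operatorname{osc}W)^2\le C\delta(W)$ for every window. Hence $\rho_l^2\le C\delta_l$.

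It follows that $E_l\le C(E_{l-1}-E_l)$. As $E_0$ is bounded by compactness, $E_l$ and $\rho_l$ decay geometrically. Apply (11) and (12). ∎

## Appendix B: Proof of Theorem 3

### B.1 A Self-Similar Trading Sequence

A *pattern* is a line segment with finitely many colored points in its interior. The colors stand for traders. The points cut the segment into gaps, and the *cost* of the pattern is the sum of the squared lengths of the gaps. Writing a color between two patterns means joining them at a point of that color.

For $0<\delta\le1$, let $\mathcal G_0[\delta]$ be an empty segment of length $\sqrt\delta$. Let $\mathcal G_1[\delta]=\mathcal G_0[\delta]\;1\;\mathcal G_0[\delta]$. For $m\ge2$, put $\eta=\delta^{2\beta_{m-2}/\beta_m}$ and $N=\lceil\delta/\eta\rceil$, and define

$$\mathcal G_m[\delta]=\mathcal G_{m-1}[\delta]\;m\;\big(\mathcal G_{m-1}[\eta]\;m\big)^N\;\mathcal G_{m-1}[\delta].$$

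Since $\delta/\eta\le N\le2\delta/\eta$, induction and (5) show that the length $\ell_m(\delta)$ and the cost satisfy

$$\delta^{1/\beta_m}\le\ell_m(\delta)\le4^m\delta^{1/\beta_m},\qquad\operatorname{cost}\mathcal G_m[\delta]\le4^m\delta.\tag{14}$$

By construction, for $1\le i\le m$, the point of color $i$ nearest to either end of $\mathcal G_m[\delta]$ is at distance $\ell_{i-1}(\delta)$ from that end.

For distinct colored points $\theta,\theta'$, in either order, let $(\theta,\theta']$ be the interval between them, including $\theta'$ but not $\theta$. An *$h$-witness* for $(\theta,\theta')$ is a color that occurs in $(\theta,\theta']$ and whose points are all at distance at least $h$ from $\theta$.

**Lemma B.1.** *There are constants $\varrho_m\in(0,1]$ with the following properties, where $r=|\theta-\theta'|$.*

*(a) For $m\ge1$, every pair in $\mathcal G_m[\delta]$ has a $\varrho_mr^2$-witness.*

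*(b) Let $m\ge2$, and let $0<\eta\le\delta\le1$ be any numbers satisfying*

$$\eta^{1/\beta_{i-1}}\ge\delta^{2/\beta_i}\qquad(1\le i\le m-2).\tag{15}$$

*Put $\varepsilon=\eta^{1/\beta_{m-2}}$. In any chain of copies of $\mathcal G_{m-1}[\eta]$ and $\mathcal G_{m-1}[\delta]$ joined at points of color $m$, every pair has a $\varrho_m\min(r^2,\varepsilon)$-witness.*

*Proof.* Part (a) is vacuous for $m=1$. We assume (a) for $m-1$ and prove (b) for $m$. Put $H=\min(r^2,\varepsilon)$ and $a=16^{-m}$. Note that $H\le r$, because $\varepsilon\le1$.

*Case 1: $\theta$ has color $m$.* The neighbors of $\theta$ have color $1$, so there is a largest color $i<m$ that occurs in $(\theta,\theta']$. On both sides of $\theta$, all points of color $i$ are at distance at least $\eta^{1/\beta_{i-1}}$.

If $i=m-1$, this lower bound is $\varepsilon$. Otherwise color $i+1$ does not occur in $(\theta,\theta']$, so $r\le4^m\delta^{1/\beta_i}$ by (14). Then (15) gives $\eta^{1/\beta_{i-1}}\ge ar^2$. In both situations $i$ is an $aH$-witness.

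*Case 2: some point $\xi$ of color $m$ satisfies $|\xi-\theta|\le aH/8$.* Then $|\xi-\theta'|\ge r/2$, so Case 1 gives an $(aH/4)$-witness for $(\xi,\theta')$. All points of that color are at distance at least $aH/8$ from $\theta$. Its occurrence in $(\xi,\theta']$ is farther from $\xi$ than $\theta$ is, so it lies in $(\theta,\theta']$. That color is therefore an $(aH/8)$-witness.

*Case 3: all points of color $m$ are farther than $aH/8$ from $\theta$.* If $m$ occurs in $(\theta,\theta']$, it is a witness. Otherwise $\theta$ and $\theta'$ lie in the same copy, which supplies a $\varrho_{m-1}r^2$-witness within that copy. Every point outside the copy lies beyond a point of color $m$, so it is farther than $aH/8$ from $\theta$.

This proves (b) with the constant $\min(\varrho_{m-1},a/8)$.

To deduce (a) for $m$, take the $\eta$ used in the definition of $\mathcal G_m[\delta]$. Condition (15) holds because, by Lemma A.2,

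$$\frac{\beta_i}{\beta_{i-1}}\le2-\frac1{\beta_{i-1}}\le2-\frac1{\beta_{m-2}}\le\frac{\beta_m}{\beta_{m-2}}.$$

Moreover $\varepsilon=\delta^{2/\beta_m}\ge ar^2$ by (5) and (14). So both parts hold with $\varrho_m=a\min(\varrho_{m-1},a/8)$. ∎

Now fix $k$, and set

$$\varepsilon=k^{-1/\alpha_J},\qquad\eta=\varepsilon^{\beta_{J-2}}=\varepsilon/k.$$

Join $k+2$ copies of $\mathcal G_{J-1}[\eta]$ at points of color $J$. Lemma B.1(b) applies with $\delta=\eta$, because $\beta_i\le2\beta_{i-1}$.

List the colored points from the first point of color $J$ to the last as $\theta_0<\dots<\theta_T$. For $t\ge1$, let $j_t$ be the color of $\theta_t$, and let $\gamma_t=\theta_t-\theta_{t-1}$. Extend $j_1,\dots,j_T$ to any sequence in $\Phi$. Each copy contains all colors below $J$, so $T=T_k$. By (14),

$$\sum_{t=1}^T\gamma_t^2\le4^{J-1}k\eta=4^{J-1}\varepsilon.\tag{16}$$

Let $\mu_{j,t}$ be the smaller of $\varepsilon$ and the distance from $\theta_t$ to the nearest point of color $j$. Then $\mu_{j_t,t}=0$. Points of colors $J$ and $J-1$ are at least $\ell_{J-2}(\eta)\ge\varepsilon$ apart. Therefore

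$$\sum_j\mu_{j,t}\ge\varepsilon\qquad(0\le t\le T).\tag{17}$$

### B.2 Positions and Prices

Give $\mathbb R^I$ the inner product $\langle u,v\rangle=u^\top v/I$, with norm $\|\cdot\|$. We choose unit vectors $h$ and $a_{j,t}$, for $0\le t\le T$, all orthogonal to $e$ and with entries bounded in absolute value by some $M\ge1$. For some $\chi\in(0,1]$ we require the following.

- Vectors of different traders are orthogonal to one another and to $h$.
- If $s<t$ and trader $j$ does not trade at any time in $(s,t]$, then $a_{j,s}=a_{j,t}$. Otherwise $\langle a_{j,s},a_{j,t}\rangle\le1-\chi$.

For part (i) of the theorem, let $I$ be a large power of $2$. Use distinct nonconstant rows of a Sylvester–Hadamard matrix, with a new row for each trade. Then $M=\chi=1$.

For part (ii), let $I=nJ+2$, give each trader a separate $n$-dimensional subspace, and take $M=\sqrt I$. Lifting a grid in the unit ball of $\mathbb R^{n-1}$ to the sphere gives $T+1$ unit vectors with $\chi\ge c(n)T^{-2/(n-1)}$, for some $c(n)>0$. By the first inequality in (5), every $\gamma_t^2$ is at least $\eta^{2^J}$. Since $\eta\ge k^{-2}$, (16) gives $T\le4^Jk^{2^{J+1}}$. So for large $n=n(J,\zeta)$, we have $\chi\ge c'k^{-\zeta}$ with $c'>0$ depending only on $J$ and $\zeta$.

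Changing the unit of money multiplies $R$, $b$ and $G_t$ by the same factor and leaves prices unchanged. We may therefore assume $R=5M(J+1)$, so that $b\ge1$. Put

$$c=4^{-J}\varrho_J\chi,\qquad\sigma=\frac c{32JMb}.$$

For a small $\nu>0$, chosen below, and for $0\le t\le T$, define

$$g_t=\sum_j(\mu_{j,t}-\nu)a_{j,t}+\sqrt\varepsilon\,h,\qquad f_t=-c\sum_{u=1}^t\gamma_u^2.$$

We add one more index $\star$, which will describe an optimal state. Set $a_{j,\star}=0$, $g_\star=0$ and $f_\star=-\varepsilon/2$. For every index $t$, including $\star$, put

$$q_{j,t}=a_{j,t}-a_{j,0},\qquad y_t=(W_0+\sigma f_t)e-\sum_jq_{j,t},\qquad p_t=\frac{e+\sigma g_t}I.$$

Then $y_0=W_0e$. For $\nu\le1$ we have $\sigma\|g_t\|_\infty\le1/2$. So $p_t\in\Theta_I$, and its entries are at least $1/(2I)$.

**Lemma B.2.** *For small enough $\nu>0$, all indices $s,t$ satisfy $p_t^\top(y_s-y_t)\ge b\,\mathrm{KL}(p_t\|p_s)$.*

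*Proof.* Let $s\ne t$. Put $H(s,t)=\min((\theta_s-\theta_t)^2,\varepsilon)$, or $H(s,t)=\varepsilon$ if one index is $\star$. We have $p_t^\top(y_s-y_t)=\sigma D(s,t)$, where $D(s,\star)=f_s-f_\star$ and, for $t\ne\star$,

$$D(s,t)=f_s-f_t+\sum_j(\mu_{j,t}-\nu)\big(1-\langle a_{j,t},a_{j,s}\rangle\big).$$

We first show that $D\ge cH/2$ when $\nu=0$. All terms of the sum are then nonnegative.

- Let $s>t$. The witness for $(\theta_t,\theta_s)$ trades in $(t,s]$, so it contributes at least $\varrho_J\chi H$. Also $\sum_{t<u\le s}\gamma_u^2\le4^{J-1}H$, by (16) and because this sum is at most $(\theta_s-\theta_t)^2$. Hence $D\ge\frac34\varrho_J\chi H\ge cH/2$.
- Let $s<t$. Then $f_s-f_t\ge c\gamma_{s+1}^2$. If $s+1<t$, the witness for $(\theta_t,\theta_{s+1})$ trades in $(s,t]$ and contributes at least $cH(s+1,t)$. The claim follows from $H(s,t)\le2\gamma_{s+1}^2+2H(s+1,t)$, where $H(t,t)=0$.
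- By (16), $-\varepsilon/4\le f_t\le0$ for $0\le t\le T$. Hence $D(t,\star)\ge\varepsilon/4$, and (17) gives $D(\star,t)\ge\varepsilon/2$.

There are finitely many pairs. So we can choose $\nu>0$ such that $D\ge cH/4$ and $\nu\le\sqrt H$ for all of them.

Next we show that $\|g_s-g_t\|^2\le4JH$. If one index is $\star$, the left side is at most $(J+1)\varepsilon$. Otherwise consider the component of trader $j$.

If $a_{j,s}=a_{j,t}$, its norm is $|\mu_{j,s}-\mu_{j,t}|\le\min(|\theta_s-\theta_t|,\varepsilon)\le\sqrt H$. If not, color $j$ occurs between $\theta_s$ and $\theta_t$. Both weights are then at most $\sqrt H$, so the norm is at most $2\sqrt H$. Orthogonality gives the bound.

Finally, bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$b\,\mathrm{KL}(p_t\|p_s)\le2b\sigma^2\|g_s-g_t\|^2\le8Jb\sigma^2H\le\sigma cH/4\le\sigma D(s,t).\qquad∎$$

### B.3 The Market Maker and the Traders

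*The market maker.* Define

$$\psi(p)=\max_s\big\{b\,\mathrm{KL}(p\|p_s)-p^\top y_s\big\},\qquad U(y)=\min_{p\in\Theta_I}\big\{p^\top y+\psi(p)\big\}.$$

The function $\psi$ is $b\sum_ip_i\ln p_i$ plus a maximum of finitely many linear functions. By Pinsker's inequality it is $b$-strongly convex in the $\ell_1$ norm. The minimizer $p(y)$ is therefore unique. Its entries are positive, because the entropy has infinite slope at the boundary of the simplex.

Hence $U$ is concave, continuously differentiable and strictly increasing, with $\nabla U(y)=p(y)$. Strong convexity also gives

$$U(y)+p(y)^\top(y'-y)=p(y)^\top y'+\psi(p(y))\ge U(y')+\tfrac b2\|p(y)-p(y')\|_1^2.$$

So (2) holds whenever $U(y)=U(y')$.

Lemma B.2 says that $\psi(p_t)=-p_t^\top y_t$. For every $p$ we have $p^\top y_t+\psi(p)\ge b\,\mathrm{KL}(p\|p_t)\ge0$. Consequently

$$U(y_t)=U_0=0\quad\text{and}\quad p(y_t)=p_t\qquad\text{for every index }t.\tag{18}$$

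*The traders.* Let $\mathcal T_j$ consist of $\star$ and the times $1\le t\le T$ with $j_t=j$. Put $u_{j,t}=-\frac{\sigma\nu}2\|a_{j,t}\|^2$. Since $\mu_{j,t}=0$ when $j$ trades, distinct $s,t\in\mathcal T_j$ satisfy

$$u_{j,t}+p_t^\top(q_{j,s}-q_{j,t})-u_{j,s}=\tfrac{\sigma\nu}2\|a_{j,s}-a_{j,t}\|^2>0.\tag{19}$$

For $t\in\mathcal T_j$ and a risk aversion $\vartheta>0$, define

$$\phi_t(x)=u_{j,t}-\frac1\vartheta\ln\sum_i(p_t)_i\exp\big(-\vartheta(x-q_{j,t})_i\big).$$

This function is smooth, cash-invariant, strictly increasing and strictly concave modulo cash. At $q_{j,t}$ it has value $u_{j,t}$ and gradient $p_t$.

As $\vartheta\to0$, it tends to $u_{j,t}+p_t^\top(x-q_{j,t})$. By (19), we can fix $\vartheta>0$ and $m_0>0$ such that $\phi_t(q_{j,s})>\phi_s(q_{j,s})+2m_0$ for all distinct $s,t\in\mathcal T_j$.

Let the variables $Z_t$ be independent and uniform on $[-m_0,m_0]$. Set

$$V_j(x)=\mathbb E\min_{t\in\mathcal T_j}\big(\phi_t(x)+Z_t\big),\qquad X_j=\Big\{x:\max_ix_i-\min_ix_i\le5M\Big\}.$$

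Finite minima and expectations preserve cash invariance, strict monotonicity and strict concavity modulo cash. For each $x$, ties in the minimum have probability zero. By dominated convergence, the concave function $V_j$ is differentiable, and hence continuously differentiable.

Near $q_{j,t}$ we have $V_j=\phi_t$. Therefore

$$V_j(q_{j,t})=u_{j,t},\qquad\nabla V_j=p_t\ \text{ on the line }q_{j,t}+\mathbb Re\subseteq X_j\qquad(t\in\mathcal T_j).\tag{20}$$

*The parameters.* Assumptions 1 and 2 clearly hold. At a state of $\mathcal A$, each $x_j$ has an entry of at least $w_j$, so $x_j\ge(w_j-5M)e$.

Likewise $y_i\ge W_0$ for some $i$. Conservation of wealth then gives $(x_j)_i\le w_j+5M(J-1)$, and so $x_j\le(w_j+5MJ)e$. Thus Assumption 3 holds, with position size $R=5M(J+1)$. Proposition 2 gives $\kappa=1$.

### B.4 The Trajectory and Its Errors

We claim that, up to time $T$, the market maker holds $y_t$ and each trader $j$ holds $q_{j,t}$ plus cash. This is true at $t=0$.

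Suppose it holds at time $t-1$, and let $j=j_t$. The trade that moves the market maker to $y_t$ is feasible by (18). It leaves trader $j$ on the line $q_{j,t}+\mathbb Re$. By (18) and (20), both parties then have gradient $p_t$, and the constraint in (1) is tight. The trade is therefore optimal. It is the only optimal trade, because $V_j$ is strictly concave modulo cash and strictly increasing in cash. This proves the claim.

*The Pareto gap.* By (20) and conservation of wealth,

$$\sum_jV_j(x_{j,T})=\sum_jw_j-\sigma f_T-J\sigma\nu/2.$$

The position $x_j'=q_{j,\star}+V_j(x_{j,T})e$ gives trader $j$ the same utility as $x_{j,T}$. These positions leave the market maker with $y_\star+\sigma(f_T-f_\star+J\nu/2)e$. Since $U(y_\star)=U_0$ and $f_T-f_\star\ge\varepsilon/4$, we obtain

$$G_T\ge\sigma\varepsilon/4.\tag{21}$$

*The limiting price.* Let $(\bar x,\bar y)$ be an accumulation point of the continued process, so that $p(\bar y)=p^*$. The positions $x_j'=q_{j,\star}+V_j(\bar x_j)e$ have the same utilities as the $\bar x_j$. They leave the market maker with $y_\star+z e$ for some real $z$.

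By Step 2 in the proof of Theorem 1, $p^{*\top}(x'_j-\bar x_j)\ge0$. By (20) and concavity, $p_\star^\top(\bar x_j-x'_j)\ge0$. Summing each inequality over $j$ gives

$$p^{*\top}(y_\star-\bar y)+z\le0,\qquad p_\star^\top(\bar y-y_\star)-z\le0.$$

Adding these and using (2), which holds on the whole level set, yields $p^*=p_\star$. Hence

$$\|p_T-p^*\|_1\ge\frac{(p_T-p_\star)^\top h}M=\frac{\sigma\sqrt\varepsilon}M.\tag{22}$$

Finally, $\varepsilon=k^{-1/\alpha_J}$ and $R=5M(J+1)$, and $\sigma$ equals $\chi/b$ times a positive constant depending only on $J$ and $M$. With the two choices of $M$ and $\chi$ in Section B.2, inequalities (21) and (22) give parts (i) and (ii) of the theorem. ∎
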